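# Spurious roots from a weak shadow variable: sharp counts in a model without covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse weighting with a shadow variable estimates the outcome coefficient of a logistic response model from one scalar equation. Bücker (2026) studies that equation as the relevance $\rho$ vanishes, presumes that it has one zero in the population, and proposes to check this from the shape of a confidence set. We determine how far uniqueness passes from the population to the sample. Our setting is a linear shadow model with normal noise, no covariates, an outcome with finite moment generating function, and $n\rho^2\to\infty$. The population equation is then strictly monotone and a consistent root exists. We give a necessary and sufficient condition for that root to be the only one with probability tending to one. It holds for a binary outcome, holds for a normal outcome exactly when $\rho^2\log n\to\infty$, and fails for a uniform outcome at every fixed $\rho<1$. As $\rho\to0$, a uniform outcome produces asymptotically $(2/\pi)\log(1/\rho)$ roots. A normal outcome produces order $(\log n)^{1/2}$ roots when $\rho=n^{-a}$ with $1/4<a<1/2$. In both cases the Anderson–Rubin set has at least a proportional number of pieces, even if the effective sample size is kept above any fixed value. No outcome law produces more than $O_p(1/\rho)$ roots. We find the sharp stochastic bound as $\rho\to0$, and a nearly binary outcome that attains it when $n\rho^2/\log n\to\infty$.

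**Keywords:** Anderson–Rubin set · Effective sample size · Kac–Rice formula · Missing not at random · Multiple roots.

## 1 Introduction

Suppose that response to an item $Y$ follows a logistic regression on $Y$ itself, and that a fully observed $Z$ is related to $Y$ but has no further bearing on response. The standard use of such a *shadow variable* is calibration. One chooses the response coefficients so that the inverse-weighted respondents reproduce the sample size and the sample total of $Z$ (Chang and Kott, 2008; Wang, Shao and Kim, 2014). Eliminating the intercept leaves one equation in the outcome coefficient. Estimates are its roots, and an Anderson–Rubin set collects the points at which it nearly holds.

Bücker (2026) writes the population equation as $\rho\varphi=0$, with $\rho$ the relevance of $Z$, and follows it as $\rho$ falls. Three elements of that analysis concern us. Weak identification ends at the threshold $n\rho^2\to\infty$. The equation is scanned for as long as the effective sample size exceeds a fixed number, a range set by a functional $\Lambda$ of the weights. Finally, $\varphi$ is presumed to have one zero, and a confidence set in separated pieces is read as evidence of a second. These elements suggest a stronger statement: above the threshold and within the scan, the sample equation inherits the single zero of $\varphi$.

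Li, Qin and Liu (2023) report that inverse-weighted equations often have several roots, and trace the trouble to the estimation of a moment generating function. To our knowledge, neither a criterion for uniqueness nor a count of the roots is available. Other recent theory for weak relevance concerns convergence rates (Han, Lane and Sokullu, 2026).

We settle both questions when there are no covariates, $Z$ is linear in $Y$ with independent normal noise, and $Y$ has a finite moment generating function. In this case $\varphi$ is strictly monotone, so every additional root is spurious. All results are above the threshold.

First, uniqueness is decided by the respondents with the most extreme outcomes (Section 3). At fixed relevance it holds exactly when each endpoint of the outcome's support is infinite or carries an atom. Second, as $\rho\to0$ the number of roots obeys a law of large numbers, with explicit constants, for outcomes with power behavior at their endpoints and for normal outcomes (Section 4). The lower bounds in these laws hold for every noise distribution with finite variance. Third, the worst case over all outcome laws has order $1/\rho$, and we find its limiting distribution (Section 5). Table 1 shows that, among the three continuous examples, the slower $\Lambda$ diverges the more roots there are. Section 6 draws the consequences for diagnostics.

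*Table 1. Four outcome laws under Conditions 2.1 and 2.2, with normal noise. The last column is for $\rho=n^{-a}$, $1/4<a<1/2$.*

| outcome | order of $\Lambda$ at tilt $t$ | unique root in the limit | number of roots |
|---|---|---|---|
| binary | $1$ | always | $1$ |
| normal | $e^{t^2}$ | iff $\rho^2\log n\to\infty$ | $\frac2\pi\{2^{-1/2}-(1-2a)^{1/2}\}(\log n)^{1/2}$ |
| uniform | $\lvert t\rvert$ | never | $\frac{2a}{\pi}\log n$ |
| Theorem 5.1(ii) | $\log\log\lvert t\rvert$ | never | order $n^{a}$ |

## 2 Model, sample curve, and the consistent root

### 2.1 The model and its equation

We observe $n$ independent copies of $(Z,R,RY)$, where $R$ indicates response. The following conditions hold throughout.

**Condition 2.1 (Design).** The law of $(Y,R)$ is fixed, with $E(Y)=0$, $\operatorname{var}(Y)=1$ and $E(e^{tY})<\infty$ for all $t$. Moreover
$$
\operatorname{pr}(R=1\mid Y)=\operatorname{expit}(\gamma_0-t_0Y),\qquad Z=\rho Y+\sigma\nu,\qquad \sigma=(1-\rho^2)^{1/2},
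$$
where $\operatorname{expit}(u)=(1+e^{-u})^{-1}$. The noise $\nu$ is independent of $(Y,R)$ and has a fixed law with mean zero and unit variance.

**Condition 2.2 (Relevance).** The sequence $\rho=\rho_n\in(0,1)$ satisfies $\limsup\rho<1$ and $n\rho^2\to\infty$.

This is the model of Bücker (2026, Section 2) with no covariates, $S=Y$ and $\gamma_Y=-t_0$. Normality of $\nu$ is assumed only where stated.

Let $Q$ be the law of $Y$ among respondents and $K$ its cumulant generating function. The nonrespondents' law is the tilt of $Q$ by $e^{t_0y}$, so their mean is $\mu=K'(t_0)$. Write $y_-<y_+$ for the endpoints of the support, possibly infinite, and put
$$
\Delta_+=y_+-\mu,\qquad \Delta_-=\mu-y_-.
$$
At a candidate tilt $t$, the population $Z$-moment is $\operatorname{pr}(R=0)\rho\{K'(t)-\mu\}$, which is strictly increasing. The weight functional is $\Lambda=e^{K(2t)-2K(t)}/\operatorname{pr}(R=1)$.

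Label the $n_1$ respondents so that $Y_1\ge\dots\ge Y_{n_1}$, breaking ties by the original labels. Let $\bar Z_0,\bar Y_0,\bar\nu_0$ be averages over the $n_0$ nonrespondents. Once the intercept is eliminated, the sample $Z$-moment is $n_0/n$ times
$$
f(t)=\sum_{i}w_i(t)Z_i-\bar Z_0,\qquad w_i(t)=\frac{e^{tY_i}}{\sum_l e^{tY_l}}, \tag{1}
$$
with sums over respondents. Let $N$ be the number of real roots of $f$.

Put $\mathcal E(t)=1/\sum_iw_i(t)^2$. The inverse weights are $1+n_0w_i$, so their effective sample size is $n^2/(n_1+2n_0+n_0^2/\mathcal E)$. This lies between $\mathcal E$ and $(n/n_0)^2\mathcal E$, and we use the same name for $\mathcal E$.

For a fixed critical value $z>0$, the Anderson–Rubin set is $\mathcal C=\{t:f(t)^2\le z^2V(t)\}$. Let $N_{\rm AR}$ be its number of connected components. We allow $V$ to be either
$$
V_0=\frac1{\mathcal E}+\frac1{n_0}\qquad\text{or}\qquad
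V_1=\sum_iw_i^2(Z_i-\tilde Z)^2+\frac1{n_0^2}\sum_{R_j=0}(Z_j-\tilde Z)^2,
$$
where $\tilde Z=\sum_iw_iZ_i$. The first is the exact conditional variance at $\rho=0$, and the second is the sandwich estimate.

### 2.2 The consistent root and the others

Write $\hat K(t)=\log(n_1^{-1}\sum_ie^{tY_i})$ and $D(t)=\hat K'(t)-\bar Y_0$, so that
$$
f(t)=\rho D(t)+\sigma\Big\{\sum_iw_i(t)\nu_i-\bar\nu_0\Big\}. \tag{2}
$$
By convexity of $\hat K$, the function $D$ is nondecreasing and $\log\mathcal E(t)=\log n_1+2\hat K(t)-\hat K(2t)$ is nonincreasing for $t\ge0$.

Fix $t_1>|t_0|$. Changing the signs of $Y$, $Z$ and $t$ exchanges the two half-lines, so the proofs treat only $t>0$. "With high probability" means with probability tending to one.

**Lemma 2.1 (The consistent root).** With high probability, $f(-t_1)<0<f(t_1)$, neither of $\pm t_1$ is in $\mathcal C$, and $f$ has exactly one root in $[-t_1,t_1]$. That root converges to $t_0$ in probability. If $V=V_0$, then $\mathcal C\cap[-t_1,t_1]$ is an interval with high probability.

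*Proof.* For each integer $r\ge0$, the average $n_1^{-1}\sum_iY_i^re^{tY_i}$ converges uniformly on compact sets. For $G_r(t)=n_1^{-1}\sum_iY_i^re^{tY_i}\nu_i$,
$$
\sup_{|t|\le t_1}|G_r(t)|\le|G_r(0)|+\int_{-t_1}^{t_1}|G_{r+1}(t)|\,dt=O_p(n^{-1/2})=o_p(\rho).
$$
Hence $f/\rho\to K'-\mu$ and $f'/\rho\to K''>0$ uniformly on $[-t_1,t_1]$, in probability. The function $V_0^{1/2}$ and its derivative are uniformly $O_p(n^{-1/2})$ there, so $f\pm zV_0^{1/2}$ are also increasing with high probability. Finally $V_1(\pm t_1)=O_p(n^{-1})$. ∎

We call the roots outside $[-t_1,t_1]$ *spurious*. Every root belongs to $\mathcal C$, so with high probability any spurious root disconnects $\mathcal C$.

**Proposition 2.1 (Where spurious roots lie).** Let $\rho\to0$ and $\varepsilon>0$. With high probability, no $t$ with $|t|\ge t_1$ and $\mathcal E(t)\ge\rho^{-2-\varepsilon}$ satisfies $f(t)^2\le z^2V_0(t)$.

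*Proof.* Take $\eta\in(0,1/2)$ with $(2+\varepsilon)(1/2-\eta)>1$. The Hájek–Rényi inequality (6) gives $M=\max_j|\nu_1+\dots+\nu_j|/j^{1/2+\eta}=O_p(1)$. For $t\ge0$ the weights are nonincreasing in $j$, so summation by parts yields
$$
\Big|\sum_jw_j\nu_j\Big|\le M\sum_jw_jj^{\eta-1/2}\le M\{1+(2\eta)^{-1/2}\}\mathcal E^{\eta-1/2}.
$$
The last step uses Cauchy–Schwarz for $j\le\mathcal E$ and $\sum_jw_j=1$ for the rest. Thus the noise in (2) and $V_0^{1/2}$ are both $o_p(\rho)$, uniformly over the stated $t\ge t_1$. Meanwhile $D(t)\ge D(t_1)\to_pK'(t_1)-\mu>0$. ∎

## 3 When the root is unique

Let $k_+$ and $k_-$ count the respondents tied at the largest and smallest observed outcomes. Define
$$
\Gamma_+=\rho\,k_+^{1/2}(Y_1-\mu),\qquad \Gamma_-=\rho\,k_-^{1/2}(\mu-Y_{n_1}).
$$
These compare signal with noise at $t=\pm\infty$. They turn out to control the whole line.

**Theorem 3.1 (A criterion for uniqueness).** If $\Gamma_+$ and $\Gamma_-$ tend to infinity in probability, then $\operatorname{pr}(N=1)\to1$. If $\nu$ is normal, the converse holds.

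The proof is in Appendix A.2. It bounds the number of roots by the number of sign changes of a random walk.

**Corollary 3.1 (The role of the endpoints).** Let $\nu$ be normal.

(i) If both endpoints carry atoms, then $\operatorname{pr}(N=1)\to1$.

(ii) If $Y$ is normal, then $\operatorname{pr}(N=1)\to1$ if and only if $\rho^2\log n\to\infty$.

(iii) If $\rho$ is fixed, then $\operatorname{pr}(N=1)\to1$ if and only if each endpoint is infinite or carries an atom.

(iv) If $\rho$ is fixed and $Y$ is bounded and continuous, then
$$
\liminf\operatorname{pr}(N\ge2,\ N_{\rm AR}\ge2)\ge1-\Phi(\rho\Delta_+/\sigma)\,\Phi(\rho\Delta_-/\sigma),
$$
where $\Phi$ is the standard normal distribution function.

*Proof.* An atom at $y_+$ makes $k_+$ of order $n$, which gives (i). For normal $Y$ we have $k_+=1$ and $Y_1/(2\log n)^{1/2}\to_p1$, which gives (ii).

For (iii), an infinite endpoint gives $Y_1\to_p\infty$. If $y_+$ is finite and has no atom, let $y\uparrow y_+$ and take $n=\lfloor1/\operatorname{pr}(R=1,Y>y)\rfloor$. Exactly one respondent exceeds $y$ with probability tending to $1/e$, and on that event $\Gamma_+\le\Delta_+$.

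For (iv), $f(\infty)$ and $-f(-\infty)$ converge in law to independent normal variables with means $\rho\Delta_\pm$ and variance $\sigma^2$. If either is negative, Lemma 2.1 forces a spurious root. ∎

For a uniform outcome with $t_0=0$ and $\rho=1/2$, the bound in (iv) is $1-\Phi(1)^2\approx0.29$.

## 4 The number of roots

### 4.1 Earlier counts

Multiple roots of estimating equations are reviewed by Small, Wang and Yang (2000). The classical exact count is that of Reeds (1985), for the Cauchy likelihood. Our equation is closer to a random polynomial, since clearing the denominator in (1) gives an exponential sum with random coefficients.

Kac (1943) showed that a polynomial of degree $d$ with independent standard normal coefficients has about $(2/\pi)\log d$ real roots. Edelman and Kostlan (1995) express such expectations as the length of a curve on the sphere, divided by $\pi$. A fixed nonzero mean removes the positive roots to first order (Ibragimov and Maslova, 1971). The stationary process behind Theorem 4.1 also appears for the generalized Kac polynomials of Schehr and Majumdar (2008).

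We borrow the length interpretation and the stationary approximation. Here, however, the exponents are data, and the coefficients have a vanishing mean that determines which part of the curve produces roots.

To see the mechanism, let $\omega(t)=w(t)/\|w(t)\|$. Differentiation gives $\omega_i'=\omega_i\{Y_i-\hat K'(2t)\}$, so the curve $\omega$ has length
$$
\ell(s,s')=\int_s^{s'}\hat K''(2t)^{1/2}\,dt. \tag{3}
$$
Bücker (2026, Section 3.3) represents $\log\Lambda$ as an integral of tilted variances. The counts below integrate tilted standard deviations instead, over the range where $\mathcal E$ is below roughly $\rho^{-2}$.

### 4.2 Power behavior at the endpoints

**Theorem 4.1 (Kac's law in the relevance).** Suppose $Y$ is bounded and, as $d\downarrow0$,
$$
\operatorname{pr}(y_+-Y\le d)\sim c_+d^{\kappa_+},\qquad \operatorname{pr}(Y-y_-\le d)\sim c_-d^{\kappa_-},
$$
with positive constants $c_\pm,\kappa_\pm$. Let $\rho\to0$ and $A=(\kappa_+^{-1/2}+\kappa_-^{-1/2})/\pi$. Then, for either choice of $V$,
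$$
\frac{N}{\log(1/\rho)}\ge A-o_p(1),\qquad \frac{N_{\rm AR}}{\log(1/\rho)}\ge Ae^{-z^2/2}-o_p(1). \tag{4}
$$
If $\nu$ is normal, the first ratio converges in probability to $A$. If also $V=V_0$, the second converges to $Ae^{-z^2/2}$.

For a uniform outcome $A=2/\pi$, which is Kac's formula with $1/\rho$ in place of the degree. The sample size does not enter, so more data do not reduce the count.

### 4.3 A normal outcome

**Theorem 4.2 (A transition at $\rho=n^{-1/4}$).** Suppose $Y$ is normal, $\rho\to0$ and $\log(1/\rho)/\log n\to a\in[0,1/2]$. Then the conclusions of Theorem 4.1 hold with $\log(1/\rho)$ replaced by $(\log n)^{1/2}$ and with
$$
A=\frac2\pi\max\{0,\ 2^{-1/2}-(1-2a)^{1/2}\}.
$$

For $a>1/4$, noise overtakes the signal at $|t|\approx\{(1-2a)\log n\}^{1/2}$. The curve $\omega$ moves at unit speed until $|t|\approx(\tfrac12\log n)^{1/2}$, where the law of large numbers for $\sum_ie^{2tY_i}$ fails (Ben Arous, Bogachev and Molchanov, 2005). To first order, all the roots lie between these two points. Both theorems are proved in Appendices A.3–A.6.

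## 5 The worst case

The constant in Theorem 4.1 diverges as $\kappa_\pm\to0$. This points to outcome laws that almost have atoms at their endpoints. Let $E_+,E_-$ be independent standard exponential variables and set
$$
\Xi=\Big(\frac2\pi\Big)^{1/2}\Big(\frac{E_+}{\Delta_+}+\frac{E_-}{\Delta_-}\Big),\qquad 1/\infty=0.
$$

**Theorem 5.1 (The sharp bound over all outcome laws).** Let $\nu$ be normal and $\rho\to0$.

(i) For every outcome law satisfying Condition 2.1 and every $x>0$,
$$
\limsup\operatorname{pr}(\rho N>x)\le\operatorname{pr}(\Xi>x).
$$

(ii) Suppose $Y$ is bounded and, for all sufficiently small $d$,
$$
\operatorname{pr}(y_+-Y\le d)=\operatorname{pr}(Y-y_-\le d)=\frac1{\log\log(1/d)}. \tag{5}
$$
If $n\rho^2/\log n\to\infty$, then $\rho N$ converges in law to $\Xi$. In that case, for $V=V_0$, there is also a $c>0$ with $\liminf\operatorname{pr}(N_{\rm AR}\ge c/\rho)\ge c$.

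The proof is in Appendix A.7.

Condition (5) restricts only an arbitrarily small part of the law. It is therefore met by standardized densities supported arbitrarily near $\{-1,1\}$. For such an outcome, Karamata's theorem gives $\Lambda\asymp\log\log|t|$. Yet at $\rho=n^{-1/2}\log n$ the equation has order $n^{1/2}/\log n$ roots, whereas a binary outcome gives one.

The closest earlier result is that of Jindal, Pandey, Shukla and Zisopoulos (2020). They show that a polynomial with $k$ terms and standard normal coefficients has $O(k^{1/2})$ real roots in expectation, and that very widely separated exponents attain this order. Part (ii) uses their separation idea. Theorem 5.1 adds the effect of the drift, the exact constant and limit law, and a single sampling distribution that produces the separation. Rules of signs have also been applied to random polynomials by Söze (2017).

## 6 Diagnostics

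One might hope that stopping the scan at a fixed effective sample size avoids these roots. Bücker (2026) uses the value $30$.

**Corollary 6.1 (The cut-off must depend on the relevance).**

(i) For every fixed $m$, the lower bounds of Theorems 4.1 and 4.2 and the conclusions of Theorem 5.1(ii) remain true when only $\{t:\mathcal E(t)\ge m\}$ is scanned.

(ii) In the setting of Theorem 4.1, for each $\varepsilon\in(0,1)$, the number of roots with $\mathcal E(t)\ge\rho^{-2+\varepsilon}$ tends to infinity in probability.

*Proof.* The lower bounds in Section 4 count points in the windows of Lemma A.2, on which $\mathcal E$ tends to infinity uniformly. The proof of Theorem 5.1(ii) uses points $s_j$ with $\mathcal E(s_j)=j+o_p(1)$, so only boundedly many are lost.

For (ii), apply the lower bound in Appendix A.5 to the window between $(n\rho^{2-\varepsilon/4})^{1/\kappa_+}$ and $(n\rho^{2-\varepsilon/2})^{1/\kappa_+}$. There $\mathcal E$ is at least of order $\rho^{-2+\varepsilon/2}$. ∎

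Part (ii) shows that the exponent $2$ in Proposition 2.1 cannot be lowered.

Part (i) limits the shape diagnostic of Bücker (2026, Section 6.2). Under Theorem 4.1, or Theorem 4.2 with $a>1/4$, the scanned set is disconnected with probability tending to one, although $\varphi$ is strictly monotone. This holds at every fixed nominal level and every fixed cut-off.

## 7 Discussion

The threshold $n\rho^2\to\infty$ delivers a consistent root for every outcome law considered. Whether it delivers a unique root depends on the endpoints, and the growth of $\Lambda$ does not rank the outcome laws in this respect.

Two practical points follow within our model. The root nearest to zero is consistent, by Lemma 2.1. A separate piece of the confidence set, at an effective sample size below about $\rho^{-2}$, need not reflect any failure of identification.

The results have limits. They concern a linear shadow model without covariates. That suffices to rule out a general uniqueness statement, but the upper bounds are proved only there, and the matching counts require normal noise. The spurious roots leave every fixed interval as $n$ grows, so they do not affect a scan over a fixed compact parameter space. The counts in Section 4 grow slowly. The example in Section 5 establishes sharpness, but its roots lie far beyond any practical range.

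We leave open the corresponding counts with covariates, where the weights must also balance $X$ along the curve. We also leave open whether the bounds in (4) are attained for every noise law with finite variance.

## Appendix A Proofs

### A.1 Conventions and classical tools

Let $\mathcal G$ be generated by all outcomes and response indicators, and let $\mathcal G'$ also include $\bar Z_0$. Given either, the respondents' $\nu_i$ are independent with the law of $\nu$. Condition 2.2 gives $\bar Z_0=\rho\{\mu+o_p(1)\}$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

*The Hájek–Rényi (1955) inequality.* For independent centered $X_i$ and positive nondecreasing $b_j$,
$$
\operatorname{pr}\Big(\max_{j\ge k}\frac{|X_1+\dots+X_j|}{b_j}\ge x\Big)\le\frac1{x^2}\Big(\sum_{i\le k}\frac{\operatorname{var}X_i}{b_k^2}+\sum_{i>k}\frac{\operatorname{var}X_i}{b_i^2}\Big). \tag{6}
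$$

*Laguerre's rule* (Pólya and Szegő, 1976, Part V). Let $W$ be a nonzero step function with finitely many steps that vanishes for large $y$. Then $\int e^{sy}W(y)\,dy$ has at most as many zeros in $s>0$ as $W$ has sign changes.

*Rice's formula* (Azaïs and Wschebor, 2009). Let $X$ be a Gaussian process with continuously differentiable paths and constant positive variance, and let $p_t$ be the density of $X(t)$. The expected number of solutions of $X(t)=x$ in an interval $I$ is
$$
\int_IE\{|X'(t)|\mid X(t)=x\}\,p_t(x)\,dt.
$$
Almost surely $X'\ne0$ at every solution (Bulinskaya's lemma).

*Karamata's theorem* (Feller, 1971, XIII.5). If a distribution function $F$ on $[0,\infty)$ is regularly varying at zero with index $\kappa\ge0$, then $\int e^{-tx}\,dF(x)\sim\Gamma(\kappa+1)F(1/t)$ as $t\to\infty$.

*The von Bahr–Esseen (1965) inequality.* For independent centered $X_i$ and $1\le p\le2$, we have $E|\sum_iX_i|^p\le2\sum_iE|X_i|^p$.

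### A.2 Partial sums, and the proof of Theorem 3.1

Put
$$
q_i=e^{t_1(Y_i-Y_1)},\qquad B_j=\sum_{i\le j}q_i^2,\qquad W_j=\sum_{i\le j}q_i(Z_i-\bar Z_0).
$$
Fix $y^\circ\in(\mu,y_+)$ and let $j^\circ$ count the respondents with $Y_i\ge y^\circ$.

**Lemma A.1 (Reduction to a random walk).**

(i) With high probability, the number of roots in $(t_1,\infty)$ is at most the number of sign changes in $W_{k_+},\dots,W_{j^\circ}$.

(ii) On a $\mathcal G'$-event of high probability, $\rho Y_i-\bar Z_0\ge\rho(Y_i-\mu)/2$ for all $i\le j^\circ$, and for all $k\le j^\circ$,
$$
\operatorname{pr}\Big(\min_{k\le j\le j^\circ}W_j\le0\ \Big|\ \mathcal G'\Big)\le\frac{C}{\rho^2(Y_1-\mu)^2B_k}.
$$

*Proof.* Let $W(y)=\sum_{Y_i\ge y}q_i(Z_i-\bar Z_0)$. For $s>0$, the integral $\int e^{sy}W(y)\,dy$ is a positive multiple of $f(t_1+s)$. By Laguerre's rule, the roots in $(t_1,\infty)$ number at most the sign changes of $(W_j)_{j\ge k_+}$. Now write
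$$
e^{t_1Y_1}W_j=\sum_{i\le j}e^{t_1Y_i}(\rho Y_i-\bar Z_0)+\sigma\sum_{i\le j}e^{t_1Y_i}\nu_i.
$$
The second sum is $O_p(n^{1/2})$ uniformly in $j$, by Kolmogorov's inequality. The first sum rises and then falls, so its minimum over $j\ge j^\circ$ is attained at $j^\circ$ or $n_1$. Divided by $\rho n_1$, these two values converge to
$$
\int_{y\ge y^\circ}e^{t_1y}(y-\mu)\,dQ>0\qquad\text{and}\qquad e^{K(t_1)}\{K'(t_1)-\mu\}>0.
$$
Thus $W_j>0$ for all $j\ge j^\circ$ with high probability, which proves (i).

For (ii), work on the event $|\bar Z_0/\rho-\mu|\le(y^\circ-\mu)/2$, which gives the first claim. For $i\le j^\circ$,
$$
\frac{Y_1-\mu}{Y_i-\mu}\le1+\frac{Y_1-Y_i}{y^\circ-\mu}\le\frac C{q_i}.
$$
Hence $E(W_j\mid\mathcal G')\ge c\rho(Y_1-\mu)B_j$ for $j\le j^\circ$. Apply (6) with $b_j=B_j$, and use $\sum_{i>k}q_i^2/B_i^2\le1/B_k$. ∎

*Proof of Theorem 3.1.* Take $k=k_+$ in Lemma A.1, so that $B_k=k_+$ and the bound is $C/\Gamma_+^2$. With Lemma 2.1 and symmetry, this proves sufficiency.

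For normal $\nu$, the variable $f(\infty)$ is normal given $\mathcal G$, with mean $\rho(Y_1-\bar Y_0)$ and variance at least $\sigma^2/k_+$. With high probability $0<Y_1-\bar Y_0\le2(Y_1-\mu)$, and then
$$
\operatorname{pr}\{f(\infty)<0\mid\mathcal G\}\ge\Phi(-2\Gamma_+/\sigma).
$$
If $\Gamma_+$ does not tend to infinity in probability, the event $f(\infty)<0<f(t_1)$ has probability bounded away from zero along a subsequence. On that event there is a spurious root. ∎

### A.3 Counting from below

**Lemma A.2 (A stationary window).** Let $\rho\to0$ and $L_n\to\infty$, and let $\tau_n:[0,L_n]\to[t_1,\infty)$ be deterministic and strictly increasing. Let $r$ satisfy $r(\infty)=0$ and $r(h)=1-\lambda^2h^2/2+o(h^2)$ as $h\to0$, with $\lambda>0$. Suppose that whenever $|u_n-u_n'|\to h\in[0,\infty]$, the points $t=\tau_n(u_n)$ and $t'=\tau_n(u_n')$ satisfy
$$
\langle\omega(t),\omega(t')\rangle\to_pr(h),\qquad\max_i\omega_i(t)\to_p0,\qquad\rho^2\mathcal E(t)\big(1+\max_iY_i^2\big)\to_p0. \tag{7}
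$$
Then the window $[\tau_n(0),\tau_n(L_n)]$ contains at least $\{\lambda/\pi-o_p(1)\}L_n$ roots. For either $V$, it contains the right endpoints of at least $\{\lambda e^{-z^2/2}/\pi-o_p(1)\}L_n$ components of $\mathcal C$. The minimum of $\mathcal E$ over the window tends to infinity in probability.

*Proof.* We have $\mathcal E^{1/2}=\sum_i\omega_i\ge1/\max_i\omega_i$. Together with monotonicity of $\mathcal E$, this gives the last claim.

Take any sequence $t=\tau_n(u_n)$. The third condition in (7) gives $\mathcal E=o_p(n)$ and $\rho\max_i|Y_i|=o_p(1)$. The second gives $\tilde Z=o_p(1)$ and, by the weak law for weighted averages, $\sum_i\omega_i^2\nu_i^2\to_p1$. Hence $\mathcal EV\to_p1$ for both choices of $V$, and (2) yields
$$
X_n(u_n):=\frac{f(t)}{V(t)^{1/2}}=\sum_i\omega_i(t)\nu_i+o_p(1).
$$
Apply Lindeberg's theorem conditionally on $\mathcal G$. At any finitely many sequences whose mutual distances converge in $[0,\infty]$, the values of $X_n$ converge jointly to standard normal variables with correlations given by $r$.

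Fix a small $\delta>0$. Let $I_j$ indicate that $X_n(j\delta)$ and $X_n(j\delta+\delta)$ have opposite signs, and let $p(\delta)$ be the limiting probability of this event. The convergence above holds along arbitrary sequences. Therefore $E(I_j)\to p(\delta)$ uniformly in $j$, and $\operatorname{cov}(I_j,I_l)\to0$ uniformly over $|j-l|\ge L_n^{1/2}$. Chebyshev's inequality gives $L_n^{-1}\sum_jI_j\to_pp(\delta)/\delta$. Each sign change supplies a distinct root, and
$$
p(\delta)/\delta=\arccos\{r(\delta)\}/(\pi\delta)\to\lambda/\pi\qquad(\delta\downarrow0).
$$

For components, use instead the events $|X_n(j\delta)|\le z<|X_n(j\delta+\delta)|$. Each supplies a distinct right endpoint. The limiting pair is $(\xi,\ r\xi+(1-r^2)^{1/2}\xi')$, with $\xi,\xi'$ independent standard normal and $(1-r^2)^{1/2}\sim\lambda\delta$. Write $\phi$ for the standard normal density. Each of the boundaries $\pm z$ is crossed outwards with probability asymptotic to
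$$
\lambda\delta\,\phi(z)\,E\max(\xi',0)=\lambda\delta e^{-z^2/2}/(2\pi).
$$
Letting $\delta\downarrow0$ finishes the proof. ∎

On the negative half-line the lemma counts left endpoints. At most one component is counted on both sides.

### A.4 Counting from above

Let $N_x(I)$ count the solutions of $f=xV_0^{1/2}$ in $I$, and put $g=\rho D/V_0^{1/2}$.

**Lemma A.3 (Crossings and length).** Let $\nu$ be normal and $x$ fixed. On the event $D(t_1)>0$, every interval $I\subset[t_1,\infty)$ satisfies
$$
E\{N_x(I)\mid\mathcal G\}\le\frac1\pi\int_I\hat K''(2t)^{1/2}e^{-\{x-g(t)\}^2/(2\sigma^2)}\,dt+C\Big\{1+\log\frac{D(\infty)}{D(t_1)}\Big\}.
$$

*Proof.* Given $\mathcal G$, we have $f/V_0^{1/2}=g+\sigma\xi$. Here $\xi(t)$ is the inner product of a standard normal vector with the unit vector $v=(w,n_0^{-1/2})/V_0^{1/2}$. Since $\xi(t)$ and $\xi'(t)$ are independent, Rice's formula bounds the expectation by
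$$
\frac1\pi\int_I\|v'\|e^{-(x-g)^2/(2\sigma^2)}\,dt+\int_I\frac1\sigma\phi\Big(\frac{x-g}\sigma\Big)|g'|\,dt.
$$
Write $v=(\omega\cos\vartheta,\sin\vartheta)$ with $\tan^2\vartheta=\mathcal E/n_0$. Then $\|v'\|\le\hat K''(2t)^{1/2}+|\vartheta'|$. The angle is monotone, so $\int_I|\vartheta'|\le\pi/2$.

Both $D$ and $V_0$ are nondecreasing, so $|g'|\le2gD'/D-g'$. The term $-g'$ contributes at most one to the second integral. The other term contributes at most $C\log\{D(\infty)/D(t_1)\}$, because $g\,\phi\{(x-g)/\sigma\}/\sigma$ is bounded. ∎

**Lemma A.4 (Three bounds on the length).** Let $H(t)=-\sum_iw_i(t)\log w_i(t)$. For $0<s<s'$,
$$
\ell(s,s')^2\le\tfrac14H(2s)\log(s'/s), \tag{8}
$$
$$
\ell(s,s')^2\le\tfrac12(s'-s)\{Y_1-\hat K'(2s)\}, \tag{9}
$$
$$
\ell(s,\infty)\le\sum_ie^{-s(Y_1-Y_i)}. \tag{10}
$$

*Proof.* We have $H\ge0$ and $H'(t)=-t\hat K''(t)$. Cauchy–Schwarz in (3), with weights $t^{-1}$ and $t$, gives (8). Cauchy–Schwarz without weights and $\hat K'\le Y_1$ give (9). For (10), bound the variance by the second moment about $Y_1$. This gives $\hat K''(2t)^{1/2}\le\sum_i(Y_1-Y_i)e^{-t(Y_1-Y_i)}$, which we integrate. ∎

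Two observations turn these bounds into limits. First, for normal noise and $V=V_0$, Bulinskaya's lemma excludes components that are single points. Hence
$$
N_{\rm AR}\le1+\{N_z(\mathbb R)+N_{-z}(\mathbb R)\}/2. \tag{11}
$$

Second, suppose $U_n\ge A-o_p(1)$. Suppose also that for each $\delta>0$ there is $U_n'\ge0$ such that $U_n\le U_n'$ and $E(U_n'\mid\mathcal G)\le A+\delta$ with high probability. Then $U_n\to_pA$. Indeed $E(A-U_n')_+\to0$. So the expectation of $(U_n'-A)_+$ over the event $E(U_n'\mid\mathcal G)\le A+\delta$ is at most $\delta+o(1)$, and Markov's inequality applies.

### A.5 Proof of Theorem 4.1

Write $\kappa=\kappa_+$, $d_i=y_+-Y_i$ and $\Pi(t)=\sum_ie^{-td_i}$. The response probability is positive and continuous at $y_+$, so $Q$ has the same endpoint exponent as $Y$. Karamata's theorem and Chebyshev's inequality give, for a fixed $c_0>0$,
$$
\Pi(t)=\{c_0+o_p(1)\}\,nt^{-\kappa}\qquad\text{if }t\to\infty\text{ and }nt^{-\kappa}\to\infty. \tag{12}
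$$
If only $t\ge t_1$ and $nt^{-\kappa}\to\infty$, the same argument shows that $\Pi(t)$ has exact order $nt^{-\kappa}$ in probability. So does $\mathcal E(t)=\Pi(t)^2/\Pi(2t)$. Using $xe^{-x}\le e^{-x/2}$, we also get
$$
H(2t)\le\log\Pi(2t)+\Pi(t)/\Pi(2t)=\log(nt^{-\kappa})+O_p(1). \tag{13}
$$

*Lower bound.* Fix $\varepsilon\in(0,1)$ and put
$$
T_-=(n\rho^{2-\varepsilon})^{1/\kappa},\qquad\tau_n(u)=T_-e^u,\qquad L_n=(2-2\varepsilon)\kappa^{-1}\log(1/\rho).
$$
On this window $t\to\infty$ and $\rho^{-\varepsilon}\le nt^{-\kappa}\le\rho^{-2+\varepsilon}$. By (12), $\rho^2\mathcal E\to_p0$ and $\max_i\omega_i^2\le1/\Pi(2t)\to_p0$. Also
$$
\langle\omega(t),\omega(t')\rangle=\frac{\Pi(t+t')}{\{\Pi(2t)\Pi(2t')\}^{1/2}}=\{1+o_p(1)\}\Big\{\frac{2(tt')^{1/2}}{t+t'}\Big\}^{\kappa}.
$$
So (7) holds with $r(h)=\cosh(h/2)^{-\kappa}$ and $\lambda=\kappa^{1/2}/2$. Since $\lambda L_n=(1-\varepsilon)\kappa^{-1/2}\log(1/\rho)$, adding the two ends and letting $\varepsilon\downarrow0$ proves (4).

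*Upper bound.* Let $\nu$ be normal, $x\in\{0,\pm z\}$ and $T=\max\{t_1,(n\rho^{2+\varepsilon})^{1/\kappa}\}$. If $T>t_1$, then $\mathcal E(T)$ has order $\rho^{-2-\varepsilon}$. By monotonicity and Proposition 2.1, $N_x((t_1,T])=0$ with high probability.

By (8) and (13), with high probability,
$$
\ell(T,T_-)\le C\varepsilon^{1/2}\log(1/\rho),\qquad\ell(T_-,n^{1/\kappa})\le\kappa^{-1/2}\log(1/\rho),
$$
where $C$ does not depend on $\varepsilon$. By (10),
$$
\ell(n^{1/\kappa},\infty)\le\exp(n^{1/\kappa}d_1)\,\Pi(n^{1/\kappa})=O_p(1),
$$
because $d_1=O_p(n^{-1/\kappa})$ and $\Pi(n^{1/\kappa})$ has bounded expectation.

On $[T_-,\infty)$ we have $|g|\le\rho D(\infty)\mathcal E(T_-)^{1/2}=o_p(1)$ with high probability. Also $D(\infty)/D(t_1)=O_p(1)$. Lemma A.3 therefore gives
$$
E\{N_x([T,\infty))\mid\mathcal G\}\le\Big\{\frac{e^{-x^2/2}}{\pi\kappa^{1/2}}+C\varepsilon^{1/2}+o_p(1)\Big\}\log(1/\rho).
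$$
With high probability the interval $[-t_1,t_1]$ contributes one solution at each level, by the proof of Lemma 2.1. Add the two ends and apply (11) and the observation following it. ∎

### A.6 Proof of Theorem 4.2

Put $b_n=(\log n)^{1/2}$, $x_*=2^{-1/2}$ and $x_0=\min\{(1-2a)^{1/2},x_*\}$. The function $e^{K(t)}$ is proportional to $e^{t^2/2}E\operatorname{expit}\{\gamma_0-t_0(t+Y)\}$. Dominated convergence gives
$$
K(t)=t^2/2-t\max(t_0,0)+\text{constant}+o(1)\qquad(t\to\infty).
$$
The density of $Q$ is log-concave, with logarithmic derivative $-y+O(1)$. Its hazard rate is therefore asymptotic to $y$, and $Y_1=\{2^{1/2}+o_p(1)\}b_n$. Also $\max_i|Y_i|=O_p(b_n)$.

Let $t\to\infty$ with $\limsup t/b_n<2^{1/2}$. For $p>1$ close to one, the von Bahr–Esseen inequality gives
$$
E\{|e^{\hat K(t)-K(t)}-1|^p\mid n_1\}\le Cn_1^{1-p}e^{p(p-1)t^2/2}\to_p0.
$$
Thus $\hat K(t)=K(t)+o_p(1)$. Now let $t,t'\to\infty$ with $t,t'\le(x_*-\varepsilon)b_n$, where $\varepsilon>0$ is small. It follows that
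$$
\langle\omega(t),\omega(t')\rangle=e^{-(t-t')^2/2+o_p(1)},\qquad
\mathcal E(t)=ne^{-t^2+O_p(1)},\qquad
\max_i\omega_i(t)^2=n^{-(1-2^{1/2}t/b_n)^2+o_p(1)}. \tag{14}
$$

*Lower bound.* Only $a>1/4$ needs proof. Take $\tau_n(u)=(x_0+\varepsilon)b_n+u$ and $L_n=(x_*-x_0-2\varepsilon)b_n$. By (14), condition (7) holds with $r(h)=e^{-h^2/2}$ and $\lambda=1$. Add the two ends and let $\varepsilon\downarrow0$.

*Upper bound.* Let $\nu$ be normal and $T=\max\{t_1,(x_0-\varepsilon)b_n\}$. If $x_0>\varepsilon$, then $\mathcal E(T)=n^{1-(x_0-\varepsilon)^2+o_p(1)}$, and this exponent exceeds $2a$. So with high probability Proposition 2.1 excludes solutions at the levels $0,\pm z$ in $(t_1,T]$. If $x_0=0$, that interval is empty.

Convexity gives $\hat K'(2t)\ge\hat K(2t)-\hat K(2t-1)=2t+O_p(1)$ in the range of (14), and $\hat K'(2t_1)=O_p(1)$. Hence (9) gives, for $0\le x<x_*$ and $x'>x$,
$$
\ell\big(\max(t_1,xb_n),\,x'b_n\big)\le\{(x'-x)(x_*-x)\}^{1/2}b_n+o_p(b_n). \tag{15}
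$$

For the remaining range, let $\bar Q$ be the survival function of $Q$, which is log-concave. With high probability the hazard rate at $Y_1$ is at most $2b_n$, so $\bar Q(Y_1-x)\le\bar Q(Y_1)e^{2b_nx}$ for all $x\ge0$. Given $Y_1$ and $n_1$, the other respondents' outcomes are an ordered sample from $Q$ restricted to $(-\infty,Y_1)$. Integration by parts then gives
$$
E\Big\{\sum_{i\ge2}e^{-3b_n(Y_1-Y_i)}\ \Big|\ Y_1,n_1\Big\}\le\frac{3n\bar Q(Y_1)}{1-\bar Q(Y_1)}=O_p(1).
$$
By (10), $\ell(3b_n,\infty)=O_p(1)$. With (15), the entire length beyond $(x_*-\varepsilon)b_n$ is at most $\{(3\varepsilon)^{1/2}+o_p(1)\}b_n$. If $a\le1/4$, this covers $[T,\infty)$.

If $a>1/4$, two further intervals occur. By (15), the length from $T$ to $(x_0+\varepsilon)b_n$ is at most $\{(2\varepsilon)^{1/2}+o_p(1)\}b_n$. The length from there to $(x_*-\varepsilon)b_n$ is at most $\{x_*-x_0+o_p(1)\}b_n$, and on this interval $g=o_p(1)$ uniformly, by (14).

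The remainder in Lemma A.3 is $O_p(\log\log n)$. In both cases, therefore, for $x\in\{0,\pm z\}$,
$$
E\{N_x([T,\infty))\mid\mathcal G\}\le\{\pi^{-1}(x_*-x_0)e^{-x^2/2}+C\varepsilon^{1/2}+o_p(1)\}\,b_n.
$$
Conclude as in Appendix A.5. ∎

### A.7 Proof of Theorem 5.1

The next lemma uses the moment method for occupation times of Darling and Kac (1957).

**Lemma A.5 (Sign changes under a small drift).** Let $h\downarrow0$ and $Jh^2\to\infty$. Let $S_1,\dots,S_J$ be partial sums of independent normal increments whose means are $h\{1+o(1)\}$ and whose variances are $1+o(1)$, uniformly. Then $h$ times the number of sign changes converges in law to $(2/\pi)^{1/2}$ times a standard exponential variable.

*Proof.* Let $F_j=\{S_jS_{j+1}<0\}$, and let $M_x$ count the events $F_j$ with $j\le x/h^2$. On $F_l$, the sum $S_l$ lies between zero and the negative of the next increment. The bound on a normal density gives
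$$
\operatorname{pr}(F_l)\le Cl^{-1/2},\qquad\operatorname{pr}(F_l\mid S_1,\dots,S_{j+1})\le C(l-j)^{-1/2}\quad(l>j). \tag{16}
$$

A sum of about $u/h^2$ increments has density at most $C_uh$. At any fixed point that density is $h\{p(u)+o(1)\}$, where $p(u)=(2\pi u)^{-1/2}e^{-u/2}$ is the $\chi_1^2$ density. The mean absolute increment tends to $(2/\pi)^{1/2}$.

Now let $h^2j_s\to u_s$ with $0=u_0<u_1<\dots<u_r$. Integrate over the values of each $S_{j_s}$ and of the increment that follows it. Dominated convergence gives
$$
h^{-r}\operatorname{pr}(F_{j_1}\cap\dots\cap F_{j_r})\to(2/\pi)^{r/2}\prod_{s=1}^rp(u_s-u_{s-1}).
$$
Summing over the indices, with (16) as the dominating bound, gives the factorial moments of $M_x$. Hence
$$
E(hM_x)^r\to r!\,(2/\pi)^{r/2}\operatorname{pr}(\chi_r^2\le x).
$$
These moments determine a law. As $x\to\infty$ they converge to the moments of the stated exponential law. Finally, (6) bounds the probability of any sign change after $x/h^2$ by $C/x$. ∎

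*Proof of part (i).* Suppose first that $y_+<\infty$. Choose $J$ with $J\rho^2\to\infty$ and $J/n\to0$. Then $Y_J\to_py_+$, so $q_i\to_p1$ uniformly for $i\le J$. Given $\mathcal G'$, the walk $W_1,\dots,W_J$ satisfies the hypotheses of Lemma A.5 in probability, with $h=\rho\Delta_+$.

Lemma A.1(ii), with $k=J$, excludes sign changes between $J$ and $j^\circ$ with high probability. By Lemma A.1(i), $\rho$ times the number of roots in $(t_1,\infty)$ is then bounded by a variable converging in law to $(2/\pi)^{1/2}E_+/\Delta_+$.

Suppose next that $y_+=\infty$. Take $y^\circ=\mu+2L$ with $L$ fixed, and put $h=\rho L$. By Lemma A.1(ii), $Z_i-\bar Z_0\ge h+\sigma\nu_i$ for $i\le j^\circ$. Consider a stopping time $j$ with $W_j>0$. If all partial sums of $(h+\sigma\nu_i)_{i>j}$ are nonnegative, then $W$ stays positive up to $j^\circ$. This follows by summation by parts, since the $q_i$ are nonincreasing.

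By the exponential martingale inequality, those partial sums are all nonnegative with probability at least
$$
\operatorname{pr}(\sigma\nu>1)\,(1-e^{-2h/\sigma^2})\ge ch
$$
for large $n$, with $c$ independent of $L$. The number of positive runs of $W$ is thus dominated by a geometric variable, and the expected number of sign changes is at most $C/(\rho L)$. Since $L$ is arbitrary, this end contributes $o_p(1/\rho)$ roots.

When both endpoints are finite, the two walks use disjoint respondents and are independent given $\mathcal G'$. Adding the two ends and the consistent root proves (i).

*Proof of part (ii).* Choose $J$ with $J\rho^2\to\infty$ and $J\log n/n\to0$. For units near $y_+$, put $d=y_+-Y$ and $U=1/\log\log(1/d)$. By (5), $U$ has density one near zero.

With high probability, two things hold. No two such values of $U$ are within $n^{-3}$, by a union bound over pairs. The top $J+1$ respondents have $U\le CJ/n=o(1/\log n)$, because the response probability is bounded below. In this range the derivative of $\log(1/d)=e^{1/U}$ exceeds $n^4$ in absolute value. Hence
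$$
d_{j+1}/d_j\ge e^n\qquad(j\le J).
$$

Set $s_j=(d_jd_{j+1})^{-1/2}$. These points increase and exceed $t_1$ with high probability. For every respondent $i$ and every $j\le J$,
$$
|e^{-s_jd_i}-1(i\le j)|\le e^{-n/2}.
$$
With $S_j=\sum_{i\le j}(Z_i-\bar Z_0)$, it follows that
$$
jf(s_j)=S_j+o_p(n^{-2}),\qquad\mathcal E(s_j)=j+o_p(n^{-2}), \tag{17}
$$
uniformly in $j\le J$.

Given $\mathcal G'$, the $S_j$ have uniformly bounded densities, so $\min_{j\le J}|S_j|\ge n^{-2}$ with high probability. Each sign change of $S_j$ therefore gives a root in $(s_j,s_{j+1})$. Apply Lemma A.5 at both ends. With high probability $\rho N$ is bounded below by a variable converging in law to $\Xi$, and part (i) gives the matching upper bound.

For the components, let $\beta_j=z(j+j^2/n_0)^{1/2}$ and consider $\rho^{-2}\le j\le2\rho^{-2}$. There $\beta_j$ has order $1/\rho$ and $\beta_{j+1}-\beta_j\to_p0$ uniformly. Define
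$$
G_j=\{\beta_j-2\le S_j\le\beta_j-1,\ \ S_{j+1}-S_j>4\}.
$$
By (17), with high probability every $G_j$ that occurs has $s_j\in\mathcal C$ and $s_{j+1}\notin\mathcal C$. Each therefore supplies a distinct component.

On a $\mathcal G'$-event of high probability, the conditional mean and standard deviation of $S_j$ both have order $1/\rho$. Hence, conditionally,
$$
c\rho\le\operatorname{pr}(G_j)\le C\rho,\qquad\operatorname{pr}(G_j\cap G_l)\le C\rho\,(l-j)^{-1/2}\quad(l>j).
$$
The number of events $G_j$ has mean at least $c/\rho$ and second moment at most $C/\rho^2$. The Paley–Zygmund inequality completes the proof. ∎
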